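# Stochastic domination between the invariant measures of intermittent maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the invariant densities $h_\gamma$, $0<\gamma<1$, of the Liverani–Saussol–Vaienti maps have a strictly monotone likelihood ratio. The invariant measures are therefore stochastically ordered, and the Mann–Whitney test applied to two orbits is a consistent test for the order of the two parameters. We also find the sign of the linear response of every bounded monotone observable, and we show that the entropy is strictly decreasing in $\gamma$. When both parameters exceed $1$, the Mann–Whitney statistic ranks the two maps in the opposite order.

## 1. Introduction and main result

For $\gamma>0$, let $\theta_\gamma$ be the map of Liverani, Saussol and Vaienti [12]:
$$
\theta_\gamma(x)=x\big(1+(2x)^\gamma\big)\ \text{ on }[0,1/2),\qquad \theta_\gamma(x)=2x-1\ \text{ on }[1/2,1].
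$$
If $\gamma<1$, it has a unique absolutely continuous invariant probability $\nu_\gamma$, which is ergodic. We write $h_\gamma$ for its density and $F_\gamma$ for its distribution function.

Let $X_0$ and $Y_0$ be independent with laws $\nu_{\gamma_1}$ and $\nu_{\gamma_2}$, and put $X_i=\theta_{\gamma_1}^i(X_0)$ and $Y_j=\theta_{\gamma_2}^j(Y_0)$. If $m=m_n\to\infty$, the ergodic theorem shows that, almost surely,
$$
U_n=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m\mathbf 1_{X_i<Y_j}\ \longrightarrow\ \pi(\gamma_1,\gamma_2)=\mathbb P(X_0<Y_0).
$$

Dedecker and Saulière [7] built from $U_n$ a test of $\pi=1/2$ for dependent data, and tried it on these orbits. To place the pair $(\gamma_1,\gamma_2)=(0.25,0.1)$ in the alternative, they estimated $\pi$ by simulation and found about $0.529$.

We ask for which pairs one has $\pi>1/2$, and whether this weak form of domination comes from a true ordering of the measures. No formula for $h_\gamma$ is known, and its singularity $x^{-\gamma}$ only compares the measures near $0$. Moreover, for general distributions the relation $\pi>1/2$ is not even transitive.

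We rely on two known facts, valid for $\gamma\in(0,1)$.

**(A)** The density $h_\gamma$ is $C^2$ on $(0,1]$, and $x^\gamma h_\gamma(x)$ is bounded away from $0$ and $\infty$. If $\mathcal L$ is the transfer operator of $\theta_\gamma$ with respect to Lebesgue measure, then $\mathcal L^n1\to h_\gamma$ in $\mathbb L^1$. (See [12], [15], and (1.1), (2.16) in [4].)

**(B)** The derivative $\partial_\gamma h_\gamma(x)$ exists. Both $h_\gamma(x)$ and $\partial_\gamma h_\gamma(x)$ are jointly continuous on $(0,1)\times(0,1]$, and $|\partial_\gamma h_\gamma(x)|\le Cx^{-\gamma}(1-\log x)$ locally uniformly in $\gamma$. (See Korepanov [10, Theorem 1.2].)

**Theorem 1.1.** *For every $\gamma\in(0,1)$, the function $x\mapsto\partial_\gamma\log h_\gamma(x)$ is strictly decreasing on $(0,1]$. Moreover, if $0<\gamma_2<\gamma_1<1$, then:*

1. *The ratio $h_{\gamma_1}/h_{\gamma_2}$ is strictly decreasing on $(0,1]$.*
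2. *$F_{\gamma_1}(x)>F_{\gamma_2}(x)$ for every $x\in(0,1)$.*
3. *With $d=\sup_E|\nu_{\gamma_1}(E)-\nu_{\gamma_2}(E)|$ the total variation distance,*
$$
\frac{\gamma_1-\gamma_2}{30}\ \le\ \frac d2\ \le\ \pi(\gamma_1,\gamma_2)-\frac12\ \le\ d .
$$

The theorem includes the long-range dependent case $\gamma\ge1/2$. We have not tried to optimize the constant $1/30$.

Earlier work on $\gamma\mapsto\nu_\gamma$ concerns mainly its regularity. Differentiability was proved by Baladi and Todd [4], Korepanov [10], and Bahsoun and Saussol [3]. Arima [2] studies the response at the transition to infinite measure. Rigorous numerical methods are developed by Nisoli and Taylor-Crush [14] and by Korepanov, Wei and Wormell [11]. To our knowledge, neither the ordering of the $\nu_\gamma$, even in the weak sense $\pi>1/2$, nor the monotonicity of the entropy (Theorem 5.2 below) was known.

**Remark 1.1.** The usual comparison theorem for monotone Markov chains (Daley [5]) does not apply here. The map $\theta_\gamma$ is monotone in $\gamma$ but not in $x$, whereas the time-reversed chain is monotone in $x$ but not in $\gamma$. We use instead a two-point maximum principle, modelled on the doubling of variables in partial differential equations. It needs an explicit second-order estimate on $h_\gamma$. The starting point for that estimate is the invariant cone method of [12] and [4].

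## 2. Testing the order of two intermittency parameters

Recall that a random vector $Z$ is *associated* [8] if $\mathrm{Cov}(f_1(Z),f_2(Z))\ge0$ for all bounded coordinatewise non-decreasing functions $f_1,f_2$.

**Proposition 2.1.** *Let $\gamma\in(0,1)$. Under $\nu_\gamma$, the vector $(\theta_\gamma,\dots,\theta_\gamma^n)$ is associated for every $n$. If $f$ is strictly increasing on $[0,1]$, then $\mathrm{Cov}_{\nu_\gamma}(f,f\circ\theta_\gamma^k)>0$ for every $k\ge0$.*

This comes from the monotonicity of the time-reversed chain, which says that $\mathcal L$ preserves the cone of functions $v$ such that $v/h_\gamma$ is non-decreasing. A cone of this kind also appears in the recent preprint [17] on memory loss.

We now describe the test of [7]. Let $\hat c_X(k)$ be the sample autocovariance at lag $k$ of the variables $m^{-1}\sum_{j\le m}\mathbf 1_{X_i<Y_j}$, $i\le n$. Let $\hat c_Y(k)$ be that of the variables $n^{-1}\sum_{i\le n}\mathbf 1_{X_i<Y_j}$, $j\le m$. Given integers $a_n,b_n\ge0$, set
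$$
V_n=\sum_{|k|\le a_n}\hat c_X(|k|)+\frac nm\sum_{|k|\le b_n}\hat c_Y(|k|),\qquad T_n=\frac{\sqrt n\,(U_n-1/2)}{\sqrt{\max\{V_n,0\}}},
$$
where a nonzero number divided by $0$ is $\pm\infty$ according to its sign.

Suppose that $\gamma_1=\gamma_2=\gamma<1/2$ and $n/m\to c\in[0,\infty)$. Put $c_k=\mathrm{Cov}(F_\gamma(X_0),F_\gamma(X_k))$. By [7, Theorem 1.1] and the bounds on the dependence coefficients in [6],
$$
\sqrt n\,(U_n-1/2)\to\mathcal N(0,V)\ \text{ in distribution},\qquad V=(1+c)\sum_{k\in\mathbb Z}c_{|k|}. \tag{2.1}
$$
If $a_n,b_n\to\infty$ with $a_n=o(\sqrt n)$ and $b_n=o(\sqrt m)$, then $V_n\to V$ in $\mathbb L^2$ [7, Proposition 2.1]. Since $V>0$ by our Proposition 2.1, $T_n$ is then asymptotically standard normal.

**Corollary 2.2.**

1. *Let $\gamma_1\ne\gamma_2$ belong to $(0,1)$, and let $a_n=o(n)$ and $b_n=o(m)$. Almost surely, $T_n\to+\infty$ if $\gamma_1>\gamma_2$, and $T_n\to-\infty$ if $\gamma_1<\gamma_2$.*
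2. *In the setting of (2.1), let $a_n=a$ and $b_n=b$ be fixed. Then $T_n$ converges in distribution to a centered normal law whose variance is strictly larger than $1$ and strictly decreasing in $a$.*

**Remark 2.1.** By Item 2, a fixed number of covariance terms always gives a test which asymptotically rejects too often. This agrees with the tables of [7, Section 6.2]. There, for $\gamma=1/4$, the variance of $T_n$ is about $4.8$, $1.3$ and $1.2$ when $a=b=0$, $4$ and $5$.

## 3. Infinite invariant measures

For $\gamma\ge1$ the absolutely continuous invariant measure is infinite, but $U_n$ still makes sense. The next result shows that the order found in Theorem 1.1 does not persist.

**Proposition 3.1.** *Let $\gamma_1>\gamma_2>0$ with $\gamma_1\ge1$. Let $X_0$ and $Y_0$ have absolutely continuous laws, and let $m=n$. Then, in probability,*
$$
U_n\longrightarrow\begin{cases}1&\text{if }\gamma_2<1,\\ 1/\gamma_1&\text{if }\gamma_2=1,\\ 0&\text{if }\gamma_2>1.\end{cases}
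$$

Thus, beyond $1$, the more intermittent map has the larger values, and the maps $\theta_1$ and $\theta_2$ are tied. The proof is a routine excursion argument. It is a time-averaged counterpart of the waiting time laws of Thaler [16] and of Kesseböhmer and Slassi [9].

## 4. Proofs

### 4.1. Notation and two lemmas

Fix $\gamma\in(0,1)$ and write $h=h_\gamma$. Let $g:[0,1]\to[0,1/2]$ be the inverse of the left branch of $\theta_\gamma$; it is increasing and concave. To each $x\in(0,1]$ we attach
$$
y=g(x),\qquad z=\frac{1+x}2,\qquad t=(2y)^\gamma\in(0,1],\qquad \tau=\frac t{1+t}\le\frac12 .
$$
All these variables increase strictly with $x$, so any of them may be used to check monotonicity. We have
$$
x=y(1+t),\qquad \frac{dx}{dy}=J=J(t):=1+(1+\gamma)t=(1+t)(1+\gamma\tau).
$$
The transfer operator is $\mathcal Lf(x)=f(y)/J+f(z)/2$. With $\rho(x)=h(z)/2$, invariance reads
$$
h(x)=\frac{h(y)}J+\rho(x). \tag{4.1}
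$$
Put $q=\rho/h$ and $p=1-q$, so that $p(x)=h(y)/(Jh(x))$ and $q(1)=1/2$.

**Lemma 4.1.** *The density $h$ is log-convex, and*
$$
0<-xh'(x)\le(1+\gamma)h(x),\qquad 0\le xh''(x)\le(2+2\gamma)|h'(x)|. \tag{4.2}
$$
*The function $q$ is strictly increasing.*

*Proof.* Let $\mathcal C$ be the set of positive, non-increasing, log-convex $C^1$ functions $f$ on $(0,1]$ such that $x^{1+\gamma}f$ and $x^{2+2\gamma}|f'|$ are non-decreasing. It contains $1$ and is stable under sums.

Let $f\in\mathcal C$. Since $x/z$ increases, $x\mapsto f(z)/2$ belongs to $\mathcal C$. Now let $f_0(x)=f(y)/J$. As $J$ is concave and increasing in $y$, the function $\log f(y)-\log J$ is convex and non-increasing in $y$. Since $g$ is concave, $f_0$ is log-convex and non-increasing. Finally, $w=(1+t)^{1+\gamma}/J$ and $t/J$ are increasing, and
$$
x^{1+\gamma}f_0(x)=w\,y^{1+\gamma}f(y),
$$
$$
x^{2+2\gamma}|f_0'(x)|=w^2\Big(y^{2+2\gamma}|f'(y)|+\gamma(1+\gamma)\frac tJ\,y^{1+2\gamma}f(y)\Big).
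$$
Hence $\mathcal L\mathcal C\subset\mathcal C$.

By (A), the convex functions $\mathcal L^n1$ converge in $\mathbb L^1$ to the $C^2$ function $h$. They therefore converge pointwise on $(0,1)$, together with their derivatives. So $h\in\mathcal C$. This gives (4.2), the strict inequality coming from (4.1) and $dJ/dx>0$.

The function $\ell=-h'/h$ is thus positive and non-increasing. Since $z\ge x$, we get $(\log q)'(x)=\ell(x)-\ell(z)/2>0$. ∎

For $x\in(0,1]$, let
$$
P_n(x)=\prod_{j=0}^{n-1}p(g^j(x))=\frac{(g^n)'(x)\,h(g^n(x))}{h(x)} .
$$
By concavity, $(g^n)'(x)\le g^n(x)/x$. Hence, by (A), $P_n(x)=O(g^n(x)^{1-\gamma})$, which tends to $0$ as $n\to\infty$. For a function $\psi$ bounded from below, define
$$
\mathcal A\psi(x)=\sum_{n\ge0}\big(P_n(x)-P_{n+1}(x)\big)\,\psi(g^n(x)).
$$
This is an average of values taken by $\psi$ on $(0,x]$.

**Lemma 4.2.** *Let $\psi$ be bounded from below.*

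1. *If $v(x)=p(x)v(y)+q(x)\psi(x)$ on $(0,1]$ and $v(x)=O(1-\log x)$, then $v=\mathcal A\psi$.*
2. *If $\psi$ is non-decreasing (or non-increasing) on an interval $(0,b]$, then so is $\mathcal A\psi$.*

*Proof.* For Item 1, iterate the equation $n$ times. The remainder $P_n(x)v(g^n(x))$ tends to $0$.

For Item 2, let $W$ be uniform on $(0,1)$ and let $N(x)=\max\{n:P_n(x)\ge W\}$. Then $\mathcal A\psi(x)=\mathbb E\,\psi(g^{N(x)}(x))$. By Lemma 4.1 each $P_n$ is non-increasing, and hence so is $N$. Since $g$ is increasing and $g(x)<x$, the map $x\mapsto g^{N(x)}(x)$ is increasing and sends $(0,b]$ into itself. ∎

### 4.2. Proof of Theorem 1.1

The estimates we need are best expressed through the function
$$
\varphi(t)=\frac{t\,h(y)}{J(t)},\qquad y=\tfrac12t^{1/\gamma},\quad t\in(0,1],
$$
which is bounded away from $0$ and $\infty$ by (A).

**Proposition 4.3.** *The product $J(t)\rho(x)$ is non-decreasing in $x\in(0,1/2]$. Moreover, for $t\in(0,1]$,*
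$$
0\le-\varphi'(t)\le\frac{1+\gamma}{J(t)}\,\varphi(t),\qquad t\varphi''(t)\le2\varphi(t). \tag{4.3}
$$

We prove this in Subsection 4.3, and first deduce the theorem from it.

*Step 1: the linearized equation.* Let $\dot h=\partial_\gamma h_\gamma$, $u=\dot h/h$ and $L=-\log(2y)\ge0$. By (A) and (B), $u$ is continuous and $u(x)=O(1-\log x)$.

Differentiating $x=y(1+(2y)^\gamma)$ in $\gamma$, with $x$ fixed, gives $\partial_\gamma g(x)=ytL/J$. Since $1/J=g'(x)$, differentiating (4.1) in $\gamma$ gives
$$
\dot h(x)=\frac{\dot h(y)}J+\frac{\dot h(z)}2+B'(x),\qquad B(x)=h(y)\,\partial_\gamma g(x)=y\,\varphi(t)\,L. \tag{4.4}
$$
Put
$$
\varepsilon=-\gamma t\,\frac{\varphi'(t)}{\varphi(t)},\qquad M=(1-\varepsilon)L-1 ,
$$
so that $B'(x)=\varphi(t)M/J$. Dividing (4.4) by $h(x)$, we obtain
$$
u(x)=p(x)\big(u(y)+\sigma(x)\big)+q(x)u(z),\qquad \sigma=\frac tJ\,M. \tag{4.5}
$$
We shall also use
$$
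\Theta=\frac pq\,\sigma=\frac{\varphi(t)}{J\rho(x)}\,M .
$$

*Step 2: the source term.* We first show that $M$ is strictly decreasing. Let $\lambda=\gamma L=-\log t$. By (4.3),
$$
0\le\varepsilon\le\frac{2t}{1+2t},\qquad
-t\frac{d\varepsilon}{dt}=-\varepsilon+\gamma t^2\frac{\varphi''}\varphi-\gamma\Big(\frac{t\varphi'}\varphi\Big)^2\le2t-\varepsilon .
$$
Therefore
$$
\gamma t\frac{dM}{dt}=-(1-\varepsilon)-\lambda t\frac{d\varepsilon}{dt}\le-1+\varepsilon(1-\lambda)+2t\lambda .
$$
If $\lambda\ge1$, the right-hand side is at most $-1+2/e<0$. If $\lambda<1$, it is at most
$$
-1+\frac{2t(1-\lambda)}{1+2t}+2t\lambda=\frac{4t^2\lambda-1}{1+2t}<0,
$$
because $t^2\lambda\le1/(2e)$.

Since $1-\varepsilon\ge1/3$, the function $M$ decreases strictly from $+\infty$ to $-1$. Let $x_*$ be its zero. At this point $L\ge1$, so $x_*\le2g(x_*)\le1/e<1/2$.

On $(0,x_*]$ we have $M\ge0$, and $\varphi/(J\rho)$ is non-increasing by Proposition 4.3. So $\Theta$ is strictly decreasing there, and it tends to $+\infty$ at $0$. On $[x_*,1]$ we have $M\le0$, and $t/J$ increases. So $\sigma$ is strictly decreasing there. Since $\sigma$ has the sign of $M$, we conclude that
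$$
x_1<x_2\quad\Longrightarrow\quad\sigma(x_1)>\sigma(x_2)\ \text{ or }\ \Theta(x_1)>\Theta(x_2). \tag{4.6}
$$

*Step 3: behavior near $0$.* Let $\tilde u(x)=u(z)$, which is continuous on $[0,1]$. By (4.5) and Lemma 4.2,
$$
u=\mathcal A\Theta+\mathcal A\tilde u .
$$
The first term is non-increasing on $(0,x_*]$ and tends to $+\infty$ at $0$. The second tends to $u(1/2)$ at $0$. Hence
$$
\lim_{x\to0}u(x)=+\infty,\qquad \lim_{b\to0}\ \sup_{0<x_1\le x_2\le b}\big(u(x_2)-u(x_1)\big)=0. \tag{4.7}
$$

*Step 4: the maximum principle.* Suppose that $u$ is not strictly decreasing. We claim that the supremum of $u(x_2)-u(x_1)$ over $0<x_1\le x_2\le1$ is attained at a pair with $x_1<x_2$. If the supremum is $0$, this is our assumption. If it is positive, take a maximizing sequence. The second limit in (4.7) keeps $x_2$ away from $0$, and then the first keeps $x_1$ away from $0$. The claim follows by compactness.

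Fix such a pair, let $y_i,z_i$ be attached to $x_i$, and put
$$
\delta_i=u(y_i)-u(x_i),\qquad \delta_i'=u(x_i)-u(z_i),\qquad \omega_i=\frac{p(x_i)}{q(x_i)},\qquad\sigma_i=\sigma(x_i).
$$
Equation (4.5) says that $\delta_i'=\omega_i(\delta_i+\sigma_i)$, and Lemma 4.1 gives $\omega_1>\omega_2>0$. Comparing the maximizing pair with the pairs $(y_1,x_2)$, $(x_1,z_2)$, $(y_1,y_2)$ and $(z_1,z_2)$ gives, in this order,
$$
\delta_1\ge0,\qquad\delta_2'\ge0,\qquad\delta_2\le\delta_1,\qquad\delta_1'\le\delta_2'.
$$
It follows that
$$
\omega_1(\delta_1+\sigma_1)\le\omega_2(\delta_1+\sigma_2)\qquad\text{and}\qquad\delta_1+\sigma_2\ge0 .
$$
We may therefore replace $\omega_2$ by $\omega_1$ in the first inequality, which gives $\sigma_1\le\sigma_2$. That same inequality also gives
$$
\Theta(x_1)-\Theta(x_2)=\omega_1\sigma_1-\omega_2\sigma_2\le(\omega_2-\omega_1)\delta_1\le0 .
$$
This contradicts (4.6). So $u$ is strictly decreasing.

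Integrating in $\gamma$ proves Item 1. Consequently $h_{\gamma_1}-h_{\gamma_2}$ changes sign exactly once, from positive to negative. This proves Item 2, and shows that $d=\max(F_{\gamma_1}-F_{\gamma_2})$.

*Step 5: proof of Item 3.* By Item 1, the function $R(v)=F_{\gamma_1}(F_{\gamma_2}^{-1}(v))-v$ is concave on $[0,1]$. It vanishes at $0$ and $1$, its maximum is $d$, and its integral is $\pi-1/2$. Hence $d/2\le\pi-1/2\le d$.

Let $\kappa(\gamma)=\nu_\gamma([1/2,1])$. Since $d\ge\kappa(\gamma_2)-\kappa(\gamma_1)$, it suffices to show that
$$
\kappa'(\gamma)\le-1/15. \tag{4.8}
$$
Fact (B) allows differentiation under the integral sign. So $\bar u=\kappa'/\kappa$ is the $\nu_\gamma$-average of $u$ on $[1/2,1]$, and $\int_0^1uh=0$. Put $\Phi(x)=\int_0^x(u-\bar u)h$, so that $\Phi(1)=-\bar u$. Integrating (4.4) and (4.1), and using that $u$ decreases, we get
$$
\Phi(x)-\Phi(y)=B(x)+\int_{1/2}^z(u-\bar u)h\ \ge\ B(x).
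$$
Let $e_n=g^n(1)$, $t_n=(2e_n)^\gamma$ and $L_n=-\log(2e_n)$. Summing over $x=e_n$, $n\ge0$, and using that $\varphi$ is non-increasing, we find
$$
-\bar u\ge\varphi(1)\sum_{n\ge1}e_nL_n .
$$

Equation (4.1) at $x=1$ gives $\varphi(1)=h(1/2)/(2+\gamma)=h(1)/2$. In particular $\kappa\ge\varphi(1)$. Let $S=\sum_{n\ge0}e_n$, which is at least $2$ because $e_n\ge2^{-n}$. Integrating (4.1) gives $1=\sum_{n\ge0}\int_0^{e_n}\rho$. Thus $S<\infty$ and $h(1/2)\ge2/S$, whence $\varphi(1)\ge2/(3S)$. So
$$
-\kappa'=-\kappa\bar u\ge\frac4{9S^2}\sum_{n\ge1}e_nL_n .
$$

Now $L_1=0$, and $L_j-L_{j-1}=\log(1+t_j)\ge t_j\log2$ for $j\ge2$. Hence
$$
\sum_{n\ge1}e_nL_n\ge Q\log2,\qquad Q=\sum_{2\le j\le n}t_je_n .
$$
From $t_je_n\ge t_ne_n=e_{n-1}-e_n$ we get $Q\ge S-1$. From $t_j\ge2e_j$ we get $Q\ge(S-3/2)^2$. Using the first bound if $S\le3$ and the second if $S>3$, we obtain $Q\ge2S^2/9$. Therefore $-\kappa'\ge(8\log2)/81>1/15$, which is (4.8). ∎

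### 4.3. Proof of Proposition 4.3

*Step 1: the product $J\rho$.* Let
$$
\eta(x)=\frac d{dx}\log J=\frac{\gamma(1+\gamma)t}{yJ^2},\qquad r(x)=-\frac{\rho'(x)}{\rho(x)}=\frac{\ell(z)}2 .
$$
We must show that $r\le\eta$ on $(0,1/2]$. Expanding $J^2$ gives
$$
\frac\gamma{\eta(x)}=2x+\frac{t^{1/\gamma}}2\Big(\frac1{(1+\gamma)t}-(1-\gamma)t\Big).
$$
The last term is maximal at $t=1/(1+\gamma)$. There it equals $\gamma(1+\gamma)^{-1-1/\gamma}\le\gamma(1+\gamma)^{-2}\le1/4$. Thus
$$
\eta(x)\ge\frac{4\gamma}{1+8x},\qquad x\in(0,1]. \tag{4.9}
$$

By log-convexity, $r$ is non-increasing on $[0,1]$. By (4.1) at $x=1$,
$$
\int_0^1r=\log\frac{h(1/2)}{h(1)}=\log\Big(1+\frac\gamma2\Big)\le\frac\gamma2 .
$$
The derivative of (4.1) can be written $\ell(x)=p(x)\big(\ell(y)/J+\eta(x)\big)+q(x)r(x)$. At $x=1$ it gives
$$
3r(1)=\frac{2r(0)}{2+\gamma}+\eta(1)\ge\frac23r(0)+\frac{4\gamma}9 .
$$
Since $r(0)\ge r(x)$, we obtain for $x\le1/2$
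$$
\frac\gamma2\ge xr(x)+\frac{r(1)}2\ge\Big(x+\frac19\Big)r(x)+\frac{2\gamma}{27}.
$$
So $r(x)\le23\gamma/(6(1+9x))$, which is smaller than $\eta(x)$ by (4.9).

*Step 2: the first derivative of $\varphi$.* For $a\in\{0,1+\gamma\}$, let $f_a(x)=(2x)^{-\gamma}+a$. The function $v_a=f_a/h$ is bounded, and
$$
v_a(x)=p(x)v_a(y)+q(x)\psi_a(x),\qquad \psi_a(x)=\frac{f_a(x)-f_a(y)/J}{\rho(x)}.
$$
Since $(2x)^\gamma=t(1+t)^\gamma$, we find
$$
\psi_{1+\gamma}=\frac1\rho\Big(1+\gamma-\frac{1-(1+t)^{-\gamma}}t\Big),\qquad
\psi_0=\frac1{J\rho}\cdot\frac{J(1+t)^{-\gamma}-1}t .
$$
Both factors of $\psi_{1+\gamma}$ are positive and non-decreasing. For $\psi_0$, note that
$$
J(1+t)^{-\gamma}=(1+\gamma)(1+t)^{1-\gamma}-\gamma(1+t)^{-\gamma}
$$
is increasing and concave in $t$, and equals $1$ at $t=0$. With Step 1, this shows that both factors of $\psi_0$ are positive and non-increasing for $x\in(0,1/2]$.

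By Lemma 4.2, $v_{1+\gamma}$ is non-decreasing and $v_0$ is non-increasing on $(0,1/2]$. But $v_{1+\gamma}(y)=1/\varphi(t)$ and $v_0(y)=1/(J(t)\varphi(t))$. So $\varphi$ is non-increasing and $J\varphi$ is non-decreasing on $(0,1]$. This is the first part of (4.3).

*Step 3: the second derivative of $\varphi$.* Let $x\le1/2$, and set
$$
s=s(t)=(2x)^\gamma=t(1+t)^\gamma\le1,\qquad A(t)=(1+t)^{-\gamma}J(s)=(1+t)^{-\gamma}+(1+\gamma)t .
$$
Multiplied by $t$, equation (4.1) becomes
$$
A(t)\varphi(s)=\varphi(t)+t\rho(x). \tag{4.10}
$$

The last term is concave in $t$. Indeed, with $\beta=(t/x)\,dx/dt=1/\gamma+\tau$,
$$
t\frac{d^2}{dt^2}\big(t\rho(x)\big)=\beta^2x\,(x\rho''+\rho')+\big(\beta+\tau(1-\tau)\big)x\rho' .
$$
By (4.2) at the point $z$,
$$
x\rho''\le(2+2\gamma)\frac x{1+x}|\rho'|\le\Big(1+\frac\gamma3\Big)|\rho'| .
$$
So the previous expression is at most $\beta x|\rho'|(\gamma\beta/3-1)$, which is negative because $\gamma\beta\le3/2$.

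Differentiating (4.10) twice and using $A''\ge0$, we get
$$
A\,(s')^2\varphi''(s)\le\varphi''(t)+(2A's'+As'')\,|\varphi'(s)| . \tag{4.11}
$$
Here
$$
s'=(1+t)^\gamma(1+\gamma\tau),\qquad s''\le2\gamma(1+t)^\gamma(1-\tau).
$$
Also $A\ge1+t$ and $A'=1+\gamma-\gamma(1-\tau)^{1+\gamma}\le1+\gamma(1+\gamma)\tau$, so that $A'/A\le1+\gamma^2\tau$. Therefore
$$
\frac{2A's'+As''}{J(s)}\le2(1+\gamma^2\tau)(1+\gamma\tau)+2\gamma(1-\tau)\le2(1+\gamma)+3\gamma^2\tau .
$$
By Step 2 and the inequality $(1+\gamma)^2\le1+3\gamma$,
$$
(2A's'+As'')\,|\varphi'(s)|\le2(1+3\gamma+3\gamma^2\tau)\,\varphi(s). \tag{4.12}
$$

Step 2 also gives $J(t)\varphi(t)\le J(s)\varphi(s)$. Since $A(s')^2/s=J(s)(1+\gamma\tau)^2/t$ and $J(s)\ge J(t)$, it follows that
$$
A(s')^2\frac{\varphi(s)}s-\frac{\varphi(t)}t\ \ge\ \frac{J(s)\varphi(s)}{J(t)}\cdot\frac{(1+t)(1+\gamma\tau)^3-1}t\ \ge\ (1+3\gamma+3\gamma^2\tau)\,\varphi(s). \tag{4.13}
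$$

Let $\Delta(t)=\varphi''(t)-2\varphi(t)/t$. Inequalities (4.11)–(4.13) give
$$
A(s')^2\Delta(s)\le\Delta(t).
$$
Now $A(s')^2\ge(1+t)^{1+2\gamma}\ge(s/t)^3$. So if $\Delta(s)>0$ for some $s\in(0,1]$, then $t^3\Delta(t)\ge s^3\Delta(s)>0$. Repeating this at the points $g^n(x)$, we find that $t^3\Delta(t)$ stays above a positive constant along a sequence tending to $0$. This is impossible, because $t^2\varphi''(t)$ is bounded by (A) and (4.2). Hence $\Delta\le0$ on $(0,1]$. ∎

### 4.4. Proofs of Proposition 2.1 and Corollary 2.2

The transfer operator of $\theta_\gamma$ with respect to $\nu_\gamma$ is
$$
Kf(x)=p(x)f(y)+q(x)f(z).
$$
Let $(\xi_i)$ be the stationary Markov chain with kernel $K$ and marginal $\nu_\gamma$. Under $\nu_\gamma$, the vector $(\theta_\gamma,\dots,\theta_\gamma^n)$ has the law of $(\xi_n,\dots,\xi_1)$; see [6].

Put $\Gamma(x,v)=y$ if $v\le p(x)$, and $\Gamma(x,v)=z$ otherwise. We may realize the chain as $\xi_{i+1}=\Gamma(\xi_i,W_i)$, where the $W_i$ are independent uniform variables, independent of $\xi_1$. Since $p$ decreases and $y\le1/2\le z$, the function $\Gamma$ is strictly increasing in $x$ and non-decreasing in $v$. So $(\xi_1,\dots,\xi_n)$ is a non-decreasing function of independent variables, and is therefore associated [8].

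If $f$ is strictly increasing, the same representation shows that $K^kf$ is strictly increasing. Hence $\mathrm{Cov}(f,f\circ\theta_\gamma^k)=\mathrm{Cov}(K^kf,f)>0$. This proves Proposition 2.1.

For Item 1 of the corollary, the sample autocovariances are bounded by $1$, so $V_n=o(n)$. By Theorem 1.1, $U_n-1/2$ converges almost surely to a nonzero limit with the sign of $\gamma_1-\gamma_2$. The claim follows.

For Item 2, the ergodic theorem and the uniform convergence of the two empirical distribution functions give, almost surely,
$$
V_n\to V_{a,b}=\sum_{|k|\le a}c_{|k|}+c\sum_{|k|\le b}c_{|k|}.
$$
By (2.1), $T_n$ converges in distribution to $\mathcal N(0,V/V_{a,b})$. All the $c_k$ are positive by Proposition 2.1, which gives the result. ∎

### 4.5. Proof of Proposition 3.1

For an orbit $(X_i)$ of $\theta_\gamma$ with an absolutely continuous initial law, let $\Lambda_n$ be the empirical distribution of the numbers $-\log X_i/\log n$, $i\le n$. We claim that $\Lambda_n$ converges weakly, in probability, to

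- $\delta_0$ if $\gamma<1$;
- the uniform law on $[0,1]$ if $\gamma=1$;
- $\delta_{1/\gamma}$ if $\gamma>1$.

This implies the proposition. Indeed, $U_n$ is the mass given to $\{(v_1,v_2):v_1>v_2\}$ by the product of the two empirical distributions, and the limiting product does not charge the diagonal.

For $\gamma<1$, the claim follows from the ergodic theorem. For $\gamma\ge1$ we use the following standard facts (see [15], [1], [13]). The first return map to $I=[1/2,1]$ preserves a probability $\mu$ equivalent to Lebesgue measure on $I$. Under $\mu$, the successive return times $R_j$ form a stationary, exponentially $\psi$-mixing sequence, with $\mu(R_1>k)\sim C_\gamma k^{-1/\gamma}$. The entrance time $D(x)=\min\{k\ge0:\theta_\gamma^k(x)\in I\}$ satisfies $1+D(x)\asymp x^{-\gamma}$.

Almost every orbit enters $I$, and convergence in probability is preserved by an absolutely continuous change of measure. So we may assume that $X_0$ has law $\mu$. It suffices to study, for $\beta>0$, the proportion $Z_n(\beta)$ of indices $i\le n$ with $D(X_i)<n^\beta$.

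Along an excursion of length $R_j$, the function $D$ takes each of the values $0,\dots,R_j-1$ once. The time spent in $\{D<b\}$ during the first $N$ excursions is therefore
$$
S_N(b)=\sum_{j\le N}\min(R_j,\lceil b\rceil).
$$
By mixing, $\mathrm{Var}\,S_N(b)=O(Nb^{2-1/\gamma})$. As $b\to\infty$, we have $\mathbb ES_N(b)\asymp Nb^{1-1/\gamma}$ if $\gamma>1$, and $\mathbb ES_N(b)\sim C_1N\log b$ if $\gamma=1$.

Let $\gamma>1$ and $N=\lceil n^{1/\gamma}\log n\rceil$. By Chebyshev's inequality, $S_N(n)>n$ with probability tending to $1$, and then the first $N$ excursions cover the times up to $n$. If $\beta<1$, then $\mathbb ES_N(n^\beta)=o(n)$, so $Z_n(\beta)\to0$ in probability. If $\beta>1$, then $\mu(\max_{j\le N}R_j>n^\beta)\to0$, so $Z_n(\beta)\to1$ in probability.

Let $\gamma=1$, $\delta\in(0,1)$ and $N_\pm=\lceil(1\pm\delta)n/(C_1\log n)\rceil$. For $\beta\in(0,1]$, Chebyshev's inequality gives $S_{N_\pm}(n^\beta)/n\to(1\pm\delta)\beta$ in probability. Moreover $\mu(\max_{j\le N_+}R_j>n)\to0$. The case $\beta=1$ then shows that, with probability tending to $1$, time $n$ lies between the returns of ranks $N_-$ and $N_+$. As $\delta$ is arbitrary, $Z_n(\beta)\to\beta$ in probability. This proves the claim. ∎

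## 5. Other related results

### 5.1. The sign of the linear response

**Corollary 5.1.** *Let $f$ be bounded, non-decreasing and non-constant on $(0,1)$. Then $\partial_\gamma\nu_\gamma(f)<0$ for every $\gamma\in(0,1)$.*

*Proof.* By (B), $\partial_\gamma\nu_\gamma(f)=\nu_\gamma(uf)$ and $\nu_\gamma(u)=0$. Thus
$$
\partial_\gamma\nu_\gamma(f)=\frac12\iint\big(u(x)-u(x')\big)\big(f(x)-f(x')\big)\,\nu_\gamma(dx)\,\nu_\gamma(dx'),
$$
which is negative because $u$ is strictly decreasing. ∎

In particular, $\gamma$ is determined by the limiting proportion of time that a typical orbit spends above any fixed level in $(0,1)$.

### 5.2. Monotonicity of the entropy

By Rokhlin's formula, the entropy of $(\theta_\gamma,\nu_\gamma)$ equals the Lyapunov exponent $\chi(\gamma)=\nu_\gamma(\log\theta_\gamma')$. Corollary 5.1 does not apply to it, since $\log\theta_\gamma'$ depends on $\gamma$ and is not monotone. Here we use the likelihood ratio order itself.

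**Theorem 5.2.** *The function $\chi$ is strictly decreasing on $(0,1)$.*

*Proof.* By (A), $\log h_\gamma$ is $\nu_\gamma$-integrable. By invariance, $\chi(\gamma)=\nu_\gamma(f)$ with
$$
f=\log\frac{\theta_\gamma'\cdot h_\gamma\circ\theta_\gamma}{h_\gamma}.
$$
For $x\in(0,1)$ we have $f(y)=-\log p(x)$ and $f(z)=-\log q(x)$. Since $\nu_\gamma(f)=\nu_\gamma(Kf)$,
$$
\chi(\gamma)=\int H(q_\gamma)\,d\nu_\gamma,\qquad H(v)=-v\log v-(1-v)\log(1-v),
$$
where $q_\gamma(x)=h_\gamma(z)/(2h_\gamma(x))$. By Lemma 4.1, $q_\gamma$ is increasing with values in $(0,1/2]$, an interval on which $H$ is strictly increasing.

Let $\gamma_2<\gamma_1$. Since $z>x$ for $x\in(0,1)$, Item 1 of Theorem 1.1 gives $q_{\gamma_1}<q_{\gamma_2}$ on $(0,1)$. Applying next Item 2 to the increasing function $H(q_{\gamma_2})$, we obtain
$$
\chi(\gamma_1)<\int H(q_{\gamma_2})\,d\nu_{\gamma_1}\le\int H(q_{\gamma_2})\,d\nu_{\gamma_2}=\chi(\gamma_2).\qquad∎
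$$
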